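# LIKELIHOOD IGNORABILITY, INFORMATION AND STATISTICAL CURVATURE IN REPLICATED DATA

Claude

*Autonomous unpublished manuscript*

In a complete family, a missing data mechanism can be left out of the likelihood only if it is missing at random (MAR). Replicated data are not complete, and we ask which mechanisms are ignorable for them. We take an i.i.d. sample from a regular parametric model with a compact convex parameter space. Each unit is reported in one of finitely many forms, including in full and not at all, and the mechanism may use the whole sample. At an interior parameter value, a limiting joint distribution of values and missingness patterns can arise from an asymptotically ignorable mechanism if and only if two conditions hold: the expected face-value log likelihood is largest at the true value, and its curvature does not exceed the complete data information. For a scalar parameter it follows that an asymptotically ignorable subsample can carry more information than a random one exactly when the statistical curvature is nonzero. About 32% of a Cauchy sample can carry all of its information. For exact ignorability and a fixed subsample size, improvement on random sampling is possible if and only if there is no boundedly complete sufficient statistic.

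**1. Introduction.** Incomplete data are usually analysed through the *face-value likelihood*, the density of the observed values with the missing data mechanism (MDM) left out. When this is proportional to the true likelihood, the MDM is *likelihood ignorable* (LIG). Rubin (1976) showed that MAR is sufficient, and Heitjan and Rubin (1991) extended the argument to coarse data. Lu and Copas (2004) proved that MAR is also necessary when the response model is a complete family.

Lu and Copas also pointed out that replication destroys completeness. An MDM acting on a whole i.i.d. sample can then depend on ancillary statistics of the missing values and remain LIG. Their examples leave two questions open. What can an ignorable MDM do to such a sample? And can it select data that are better than a random selection?

The second question has real content. If only the smallest and largest of $n$ observations from the uniform distribution on $(\theta-\frac12,\theta+\frac12)$ are reported, the MDM is LIG and no information is lost. Under MAR, on the other hand, we shall see that in a regular model the Fisher information is proportional to the expected number of observations retained.

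Later work on ignorability has taken other directions. Jaeger (2005) studied categorical data, and Seaman, Galati, Jackson and Carlin (2013) adapted the completeness argument to realized MAR. Morikawa, Kano and Sugasawa (2026) justify face-value estimation beyond MAR without requiring the two likelihoods to be proportional. In the subsampling literature, selection on covariates needs no correction [Wang, Yang and Stufken (2019)], while selection on responses is followed by an adjustment of the analysis [Fithian and Hastie (2014), Wang and Kim (2022)]. Here selection may depend on the responses, yet the unadjusted likelihood must be the right one.

Section 2 gives definitions, including a large sample version of LIG. Section 3 contains the main result, a necessary and sufficient condition for regular models. In Section 4 we deduce the greatest information that an ignorable subsample can have and relate it to the curvature of Efron (1975). Section 5 treats exact ignorability, where completeness is again the dividing line. Section 6 contains some remarks.

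**2. Replicated data and ignorability.** Let $Y_1,\dots,Y_n$ be i.i.d. on a standard Borel space, with density $f(y;\theta)>0$ relative to a $\sigma$-finite measure $\mu$. Let $\mathcal C$ be a finite set of *patterns*. A unit with pattern $c$ is reported as $x_c(Y)$, where $x_c$ is a fixed measurable map, such as a subvector, a rounding or a censoring at a fixed time. We assume that $\mathcal C$ contains the pattern $1$, for which $x_1(y)=y$, and the pattern $0$, for which $x_0$ is constant.

Let $f_c(\cdot\,;\theta)>0$ be the density of $x_c(Y)$, with $f_0=1$. Put $\ell_c(y;\theta)=\log f_c\{x_c(y);\theta\}$ and $\ell=\ell_1$, and write $\ell_\bullet(\theta)$ for the collection of functions $\ell_c(\cdot\,;\theta)$. Dots denote derivatives in $\theta$.

An MDM is a conditional distribution, free of $\theta$, of the patterns $C_1,\dots,C_n$ given the whole sample. The observed data $Z=\{(C_i,x_{C_i}(Y_i)):i\le n\}$ have density

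$$
p_\theta(z)=W_\theta(z)L_\theta(z),\qquad L_\theta=\prod_{i=1}^n\exp\ell_{C_i}(Y_i;\theta),
$$

relative to the natural dominating measure $\nu$. Here $L_\theta$ is the face-value likelihood, and $W_\theta$ is the probability of the observed patterns given the reported values. The MDM is MAR if the probability of the observed patterns given the whole sample is a function of $Z$. It is LIG if $W_\theta=w$ almost everywhere, for every $\theta$, with $w$ free of $\theta$.

DEFINITION 2.1. A sequence of MDMs is *asymptotically likelihood ignorable* (ALIG) if there are functions $w_n\ge0$, free of $\theta$, such that

$$
\varepsilon_n=\sup_{\theta\in\Theta}\int|p_\theta-w_nL_\theta|\,d\nu\longrightarrow0. \tag{2.1}
$$

This concerns the whole distribution of the observed data. For example, it implies that under every prior the expected total variation distance between the true and face-value posteriors is at most $\varepsilon_n$.

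In Sections 3 and 4 we assume the following.

CONDITION (R). The set $\Theta\subset\mathbb R^p$ is compact and convex with nonempty interior, and $\theta$ is identifiable. Each $\ell_c(y;\cdot)$ is three times continuously differentiable. Its derivatives of orders one to three are bounded by a function $B(y)\ge1$ with $\int B^3\bar f\,d\mu<\infty$, where $\bar f=\sup_\theta f(\cdot\,;\theta)$. The complete data information $I(\theta)$ is positive definite on $\Theta$.

A *profile* is a collection $\rho=(\rho_c)$ of nonnegative measurable functions of $y$ with $\sum_c\rho_c=1$. For a collection of functions $g=(g_c)$ put

$$
\langle\rho,g\rangle_\theta=\sum_cE_\theta\{\rho_c(Y)g_c(Y)\},\qquad M_ng=\frac1n\sum_{i=1}^ng_{C_i}(Y_i).
$$

DEFINITION 2.2. A sequence of MDMs *has profile $\rho$ at $\theta$* if $M_ng\to\langle\rho,g\rangle_\theta$ in $P_\theta$-probability for every $P_\theta$-integrable $g$.

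Thus $\rho_c(y)$ is the long run proportion of units with value $y$ that receive pattern $c$. It may depend on values that $c$ conceals. It may also vary with $\theta$, since the MDM can learn about $\theta$ from the sample.

**3. Necessary and sufficient conditions for ALIG.** Define

$$
D_\rho(\theta,\theta')=\langle\rho,\ell_\bullet(\theta)-\ell_\bullet(\theta')\rangle_\theta,\qquad J_\rho(\theta)=-\langle\rho,\ddot\ell_\bullet(\theta)\rangle_\theta .
$$

We call $\rho$ *feasible* at an interior point $\theta$ if

$$
D_\rho(\theta,\theta')\ge0\quad\text{for all }\theta'\in\Theta \tag{3.1}
$$

and

$$
J_\rho(\theta)\preceq I(\theta) \tag{3.2}
$$

in the nonnegative definite ordering. Condition (3.1) implies that $\langle\rho,\dot\ell_\bullet(\theta)\rangle_\theta=0$ and $J_\rho(\theta)\succeq0$.

A profile satisfying these conditions is generally not ignorable when applied independently to each unit. The first lemma says that, locally, this can be repaired by withholding a few further units. Let $\rho^*$ be the profile that gives probability $\frac12$ to each of the patterns $0$ and $1$.

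LEMMA 3.1. *Assume* (R) *and fix $0<\varepsilon<\frac12$. For each interior $\vartheta$ and each $\rho$ feasible at $\vartheta$, there is an MDM on $N$ units that draws patterns independently from $(1-\varepsilon)\rho+\varepsilon\rho^*$ and then changes some of them to $0$, with the following properties. Let $q_\theta$ be its observed data density and let $\lambda_\theta=L_\theta/L_\vartheta$. For all finite $b$ and $\kappa$, as $N\to\infty$, uniformly in $\vartheta$, $\rho$ and $\theta\in\Theta$ with $\sqrt N|\theta-\vartheta|\le b$:*

(i) $\int1\{\lambda_\theta\le\kappa\}\,|q_\theta-\lambda_\theta q_\vartheta|\,d\nu\to0$;

(ii) $\sup_{\theta'\in\Theta}\lambda_{\theta'}$ *is bounded in $P_\theta$-probability;*

(iii) *the $P_\theta$-probability that more than $2\varepsilon N$ patterns are changed tends to zero.*

LEMMA 3.2. *Assume* (R)*. If $\rho$ is feasible at $\theta_0$, then there are profiles $\rho^\theta$, feasible at each interior $\theta$, such that $\rho^{\theta_0}=\rho$ and $\rho^\theta\to\rho$ uniformly as $\theta\to\theta_0$.*

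Both lemmas are proved in the Appendix.

THEOREM 3.1. *Assume* (R)*.*

(a) *Let $\theta$ be an interior point. There is an ALIG sequence with profile $\rho$ at $\theta$ if and only if $\rho$ satisfies* (3.1) *and* (3.2)*.*

(b) *For any ALIG sequence, any interior $\theta$ and any $P_\theta$-integrable vector-valued $g$, the distance from $M_ng$ to the set $\{\langle\rho,g\rangle_\theta:\rho\text{ feasible at }\theta\}$ tends to zero in $P_\theta$-probability.*

(c) *Suppose that $\rho^\theta$ is feasible at $\theta$ for every interior $\theta$. Then a single ALIG sequence has profile $\rho^\theta$ at every interior point at which $\theta\mapsto\rho^\theta$ is continuous in $L^1(\bar f\,d\mu)$.*

PROOF. Necessity in (a) follows from (b), and sufficiency follows from (c) and Lemma 3.2.

*Proof of* (b). Fix $\theta$. By (2.1) and Markov's inequality, for each $\theta'$,

$$
P_\theta(L_{\theta'}>nL_\theta)\le\varepsilon_n+n^{-1}\int w_nL_{\theta'}\,d\nu\le\varepsilon_n+(1+\varepsilon_n)/n .
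$$

Hence

$$
M_n\{\ell_\bullet(\theta)-\ell_\bullet(\theta')\}\ge-o_p(1). \tag{3.3}
$$

Next put $S_n=\sqrt n\,M_n\dot\ell_\bullet(\theta)$, $J_n=-M_n\ddot\ell_\bullet(\theta)$ and $\theta_n=\theta+t/\sqrt n$. Taylor's theorem gives

$$
\log(L_{\theta_n}/L_\theta)=t^TS_n-\tfrac12t^TJ_nt+o_p(1).
$$

Let $\Lambda_n(t)$ be the complete data likelihood ratio of $\theta_n$ to $\theta$. Then $p_{\theta_n}/p_\theta=E_\theta\{\Lambda_n(t)\mid Z\}$, which is bounded in probability. By (2.1), $w_nL_\theta/p_\theta\to1$ and $(p_{\theta_n}-w_nL_{\theta_n})/p_\theta\to0$ in probability. Therefore

$$
E_\theta\{\Lambda_n(t)\mid Z\}=\exp(t^TS_n-\tfrac12t^TJ_nt)+o_p(1). \tag{3.4}
$$

Now $\Lambda_n(t)\Lambda_n(-t)\to\exp\{-t^TI(\theta)t\}$ in probability. The conditional Cauchy–Schwarz inequality then gives

$$
E_\theta\{\Lambda_n(t)\mid Z\}\,E_\theta\{\Lambda_n(-t)\mid Z\}\ge\exp\{-t^TI(\theta)t\}-o_p(1).
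$$

By (3.4), the left-hand side is $\exp(-t^TJ_nt)+o_p(1)$. This holds for every $t$, and $J_n$ is bounded in probability, so

$$
\lambda_{\max}\{J_n-I(\theta)\}\le o_p(1). \tag{3.5}
$$

Finally, take a dense sequence $\theta_1',\theta_2',\dots$ in $\Theta$. Let the vector $G$ consist of $g$, of $-\ddot\ell_\bullet(\theta)$ and of $\ell_\bullet(\theta)-\ell_\bullet(\theta_j')$ for $j\le k$. The profiles form a weak* compact convex set. Thus $\mathcal Z=\{\langle\rho,G\rangle_\theta:\rho\text{ a profile}\}$ is compact and convex, with support function $a\mapsto E_\theta\max_ca^TG_c(Y)$. Whatever the MDM,

$$
a^TM_nG\le n^{-1}\sum_i\max_ca^TG_c(Y_i),
$$

and the right-hand side converges to the support function uniformly in $|a|\le1$. Hence the distance from $M_nG$ to $\mathcal Z$ tends to zero.

By (3.3), (3.5) and compactness, $M_ng$ therefore approaches the set of values $\langle\rho,g\rangle_\theta$ for which $\rho$ satisfies (3.2), and satisfies (3.1) at $\theta_1',\dots,\theta_k'$. As $k\to\infty$ these compact sets decrease to the set in (b), by weak* compactness and the continuity of $D_\rho(\theta,\cdot)$. This proves (b).

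*Proof of* (c). Fix $\varepsilon$. Report the first $\lceil\varepsilon n\rceil$ units in full, and call them the pilot. Let $\vartheta$ be their maximum likelihood estimate, moved to the nearest point of a finite $n^{-1/2}$-net of interior points of $\Theta$. Then $\sqrt n(\vartheta-\theta)$ is bounded in probability, uniformly in $\theta$; see (A.4). To the other $N$ units apply the MDM of Lemma 3.1 for $\vartheta$ and $\rho^\vartheta$.

Below, $q_\theta$ and $\lambda_\theta$ refer to these $N$ units, given the pilot. Let $L_\theta^{(1)}$ be the likelihood of the pilot, so that $p_\theta=L^{(1)}_\theta q_\theta$. The estimate $\vartheta$ and the event $\mathcal G=\{\sup_{\theta'}\lambda_{\theta'}\le\kappa\}$ are functions of the observed data. Hence $w_n=1_{\mathcal G}W_\vartheta$ is free of $\theta$, and

$$
w_nL_\theta=L_\theta^{(1)}\,1_{\mathcal G}\,\lambda_\theta q_\vartheta .
$$

For every value of the pilot, $\int1_{\mathcal G}\lambda_\theta q_\vartheta\,d\nu\le\kappa$. By Lemma 3.1(i), uniformly in $\theta$,

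$$
\int|p_\theta-w_nL_\theta|\,d\nu\le P_\theta(\mathcal G^c)+(1+\kappa)P_\theta(\sqrt N|\vartheta-\theta|>b)+o(1).
$$

Let $n\to\infty$, then $b\to\infty$, and then $\kappa\to\infty$. By Lemma 3.1(ii) and the uniform tightness of $\sqrt n(\vartheta-\theta)$, the right-hand side tends to zero. So (2.1) holds if $\kappa=\kappa_n$ increases slowly enough.

Given the pilot, the remaining units and their patterns before any changes are i.i.d. Allowing for the pilot, the admixture of $\rho^*$ and Lemma 3.1(iii), we obtain

$$
\limsup_n\ \sup_\theta\ \sup_{|g|\le1}E_\theta\big|M_ng-\langle\rho^\vartheta,g\rangle_\theta\big|\le8\varepsilon .
$$

Now let $\varepsilon$ decrease with $n$ so slowly that (2.1) still holds, that the last supremum tends to zero, and that $\vartheta\to\theta$ in probability uniformly in $\theta$. At a point of continuity we get $M_ng\to\langle\rho^\theta,g\rangle_\theta$ for bounded $g$. Truncation extends this to integrable $g$. □

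The usual frequentist analysis is valid for these mechanisms.

COROLLARY 3.1. *Assume* (R)*. Suppose that an ALIG sequence has profile $\rho$ at an interior $\theta$, that $J_\rho(\theta)$ is nonsingular, and that* (3.1) *is strict for $\theta'\ne\theta$. Then the maximizer $\hat\theta$ of the face-value likelihood satisfies $\sqrt n(\hat\theta-\theta)\to N\{0,J_\rho(\theta)^{-1}\}$ in law, and the face-value observed information divided by $n$ converges in probability to $J_\rho(\theta)$.*

PROOF. We have $n^{-1}\log(L_\theta/L_{\theta'})\to D_\rho(\theta,\theta')$ uniformly in $\theta'$, so $\hat\theta$ is consistent. Also $J_n\to J_\rho(\theta)$. The left-hand side of (3.4) has mean one and is uniformly integrable, because $\Lambda_n(t)$ is. Hence $S_n$ is tight, and each of its limit laws has moment generating function $\exp\{\frac12t^TJ_\rho(\theta)t\}$. Expanding the likelihood equation completes the proof. □

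EXAMPLE 3.1. Let $Y\sim N_p(\theta,\Sigma)$ with $\Sigma$ known, and let the patterns be the subsets of coordinates. Each $\ell_c$ is quadratic in $\theta$, with a constant negative Hessian lying between $0$ and $\Sigma^{-1}$. So (3.2) is automatic, and (3.1) reduces to the $p$ equations $\langle\rho,\dot\ell_\bullet(\theta)\rangle_\theta=0$.

These hold for every profile that is an even function of $y-\theta$, for instance when $Y_j$ is missing exactly if $|Y_j-\theta_j|>1$. With $\theta$ in a set with nonempty interior, the model for one unit is complete. By the theorem of Lu and Copas, a fixed mechanism applied independently to each unit is then LIG only if it is MAR. Once the units are coupled, only $p$ equations remain of this requirement in large samples.

**4. The information in an ignorable subsample.** Now let $\mathcal C=\{0,1\}$, and let $R=\{i:C_i=1\}$ be the set of retained units. We identify a profile with the function $\rho=\rho_1$. For a LIG mechanism $p_\theta=wL_\theta$, so the Fisher information of the observed data is $nE_\theta J_n$.

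If the MDM is MAR, the probability that $i\notin R$ given the sample does not involve $Y_i$. The event $\{i\in R\}$ is then independent of $Y_i$, and

$$
nE_\theta J_n=E_\theta|R|\;I(\theta). \tag{4.1}
$$

So no MAR mechanism, however it couples the units, has more Fisher information than a random selection of the same expected size.

Let $p=1$. Let $\omega$ be the residual of $-\ddot\ell(Y;\theta)$ after linear regression on $1$ and $\dot\ell(Y;\theta)$. Efron's curvature is $\gamma(\theta)=(E_\theta\omega^2)^{1/2}/I(\theta)$, and it vanishes identically just for exponential families [Efron (1975)]. Define

$$
e(\alpha,\theta)=\max\{J_\rho(\theta)/I(\theta):\ \rho\text{ feasible at }\theta,\ E_\theta\rho=\alpha\}.
$$

This is the value of a linear program in $\rho$. The maximum is attained, by weak* compactness.

THEOREM 4.1. *Assume* (R)*, with $p=1$, $\theta$ interior and $0<\alpha<1$.*

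(a) *Every ALIG sequence with $|R|/n\to\alpha$ in $P_\theta$-probability satisfies $J_n\le e(\alpha,\theta)I(\theta)+o_p(1)$. For some such sequence, $J_n\to e(\alpha,\theta)I(\theta)$ in probability.*

(b) *We have*

$$
\alpha\le e(\alpha,\theta)\le\min\big\{1,\ \alpha+\gamma(\theta)\sqrt{\alpha(1-\alpha)}\big\},
$$

*and $e(\alpha,\theta)>\alpha$ if and only if $\gamma(\theta)>0$.*

PROOF. For the bound in (a), apply Theorem 3.1(b) to the pair $(|R|/n,J_n)$ and use compactness. It is attained by Theorem 3.1(a).

The constant profile $\alpha$ is feasible, so $e\ge\alpha$. If $E_\theta\rho=\alpha$ and $E_\theta(\rho\dot\ell)=0$, then

$$
J_\rho=\alpha I+E_\theta\{(\rho-\alpha)\omega\}.
$$

Since $\operatorname{var}\rho\le\alpha(1-\alpha)$, the upper bound follows from the Cauchy–Schwarz inequality and (3.2).

Suppose that $\gamma>0$. Then $1$, $\dot\ell$ and $\omega$ are linearly independent. So there is a bounded $\psi$ with $E_\theta\psi=E_\theta(\psi\dot\ell)=0$ and $E_\theta(\psi\omega)>0$. Take $\rho=\alpha+a\psi$. By Taylor's theorem, $E_\theta[\psi\{\ell(\theta)-\ell(\theta')\}]=O(|\theta'-\theta|^2)$. On the compact set $\Theta$, the Kullback–Leibler divergence is at least a positive multiple of $|\theta'-\theta|^2$. For small $a>0$, therefore, $\rho$ is feasible and $J_\rho>\alpha I$. □

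EXAMPLE 4.1. In the Cauchy location model $I=\frac12$ and $-\ddot\ell=2(1-x^2)/(1+x^2)^2$, where $x=y-\theta$. For $\alpha\le\frac12$, the profile of mass $\alpha$ that maximizes $J_\rho$ is the central window $|x|\le\tan(\pi\alpha/2)$, since this is an upper level set of $-\ddot\ell$. It satisfies (3.1) strictly, because $\rho f$ is symmetric and unimodal and $\log f$ is strictly decreasing in $|x|$. The substitution $x=\tan u$ gives

$$
J_\rho/I=\alpha+\frac2\pi\sin\pi\alpha+\frac1{2\pi}\sin2\pi\alpha. \tag{4.2}
$$

This increases on $[0,\frac12]$ and equals $1$ at $\alpha_*\approx0.319$. Thus $e(\alpha,\theta)$ is given by (4.2) for $\alpha\le\alpha_*$. For larger $\alpha$ it equals $1$, as we see by mixing the window for $\alpha_*$ with the profile $\rho=1$.

By Theorem 3.1(c) and Corollary 3.1, one sequence of mechanisms can discard 68% of the sample at every interior $\theta$ with no first-order loss. An analyst who treats the remainder as a random sample obtains the asymptotic precision of the full data, with correct standard errors. Under MAR the same fraction carries 32% of the information.

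At $\alpha=\frac12$, formula (4.2) gives about $1.14$. Keeping the central half of the sample therefore satisfies (3.1) but violates (3.2), and no ALIG sequence has this profile.

EXAMPLE 4.2. In the logistic location model $I=\frac13$ and $-\ddot\ell=2F(1-F)$, where $F$ is the distribution function. The central window is again optimal, and

$$
e(\alpha,\theta)=(3\alpha-\alpha^3)/2 .
$$

Half of the data can carry $11/16$ of the information. In the normal location model $\gamma=0$, and there is no gain.

**5. Exact ignorability and completeness.** We continue with $\mathcal C=\{0,1\}$, but now require LIG exactly and drop Condition (R). We say that the observed data are *no more informative than a random sample of size $m$* if they can be generated from such a sample by a Markov kernel that is free of $\theta$. The next result is closely related to the theorem of Torgersen (1977), that the experiments with boundedly complete sufficient statistics are those that are extreme under mixing.

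THEOREM 5.1. *Suppose that the densities $f(\cdot\,;\theta)$ are positive, and fix $m\ge1$. The following are equivalent:*

(a) *a random sample of size $m$ has a boundedly complete sufficient statistic;*

(b) *for every $n\ge m$, every LIG mechanism that retains exactly $m$ of $n$ observations gives data that are no more informative than a random sample of size $m$.*

PROOF. Suppose that (a) holds, with statistic $X$. Let $P(dy\mid x)$ be the conditional law of the $m$-sample given $X=x$. For a LIG mechanism, let $w_r(y)$ be the probability that $R=r$ given that the values in $r$ are $y=(y_1,\dots,y_m)$. Then $\sum_r\int w_r(y)P(dy\mid X)$ is bounded and has expectation one for all $\theta$, so it equals one almost surely. Drawing $(r,y)$ from the distribution $w_r(y)P(dy\mid X)$ reproduces the observed data. This proves (b).

Conversely, choose $\theta_0,\theta_1,\dots$ so that the corresponding densities of the $m$-sample are dense in the model in $L^1$. Let $X=(X_1,X_2,\dots)$ be their ratios to the density at $\theta_0$. This statistic is sufficient. Suppose that $|g|\le1$ and that $E_\theta g(X)=0$ for all $\theta$.

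Split $2m$ observations into two blocks, with statistics $X'$ and $X''$. Retain the first block with probability $\frac12\pm\frac14\{g(X')-g(X'')\}$, and otherwise retain the second. For either sign the MDM is LIG, and the retained block has the law of a random sample reweighted by $1\pm\frac12g(X)$.

Under (b), the likelihood ratios of the observed data are conditional expectations, under $\theta_0$, of those of a random sample. Take $\phi(X)=\exp(-\sum_{j\le k}a_jX_j)$ with $a_j\ge0$. Jensen's inequality gives

$$
E_{\theta_0}[\{1\pm\tfrac12g(X)\}\phi(X)]\le E_{\theta_0}\phi(X).
$$

Hence $E_{\theta_0}\{g(X)\phi(X)\}=0$ for all such $\phi$. By the uniqueness of Laplace transforms, $g(X)=0$ almost surely. So $X$ is boundedly complete. □

EXAMPLE 5.1. In the Cauchy model, (4.2) gives $e(\alpha,\theta)/\alpha\to4$ as $\alpha\to0$. This factor can be approached with exact ignorability. Divide the sample into blocks of size $s$, and retain each block whose range is less than $\delta$. The decision depends only on differences within blocks, which are ancillary, so the MDM is LIG. The expected fraction retained is positive and does not depend on the number of blocks.

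The information in a block given its differences, in the sense of Efron and Hinkley (1978), is continuous in those differences. When they vanish it is the information of the location density proportional to $(1+x^2)^{-s}$, namely $s(2s-1)/(s+1)$. Letting $\delta\to0$ and then $s\to\infty$, we find that the Fisher information divided by $E|R|$ tends to $2=4I$. No LIG mechanism exceeds this value, since $-\ddot\ell\le2$.

EXAMPLE 5.2. Let $Y$ take three values with probabilities proportional to $1$, $\theta$ and $e^\theta$, where $1\le\theta\le2$. Here $\gamma>0$, so Theorem 4.1 gives a strict gain. However, the functions $\theta^ie^{j\theta}$ are linearly independent, so the cell counts are complete for every $n$. Mattner (1996) shows that completeness of this kind is common in smooth models.

Take any LIG mechanism and apply it to a randomly permuted sample. This changes neither $E|R|$ nor $EJ_n$. The sum $\sum_rw_r$ is now a symmetric unbiased estimator of one, and so is identically one. The $w_r$ thus define a MAR mechanism with the same observed data distribution, and (4.1) holds. Hence ALIG cannot be replaced by LIG in Theorem 3.1(a) or (c).

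**6. Remarks.**

REMARK 6.1. Theorem 3.1 settles the large sample problem. Its necessary conditions apply to exactly LIG sequences too, but Examples 5.1 and 5.2 show that what can be attained exactly depends on finer properties of the model. We have not determined the exact counterpart of $e(\alpha,\theta)$ for a fixed $\alpha$, even in the Cauchy case.

REMARK 6.2. Covariates can be included in $Y$. In a generalized linear model with canonical link, known dispersion and a covariate distribution free of $\theta$, the Hessian $\ddot\ell$ depends on the covariates alone. Replacing a retention profile by its conditional expectation given the covariates then preserves the retained fraction, the matrix $J_\rho$ and feasibility. Under (R), ignorable selection on the responses can therefore add nothing to the information available from selection on the covariates.

REMARK 6.3. A MAR mechanism is ignorable for every response model, whereas the mechanisms constructed here are tied to the assumed model. They justify likelihood inference about $\theta$. They do not justify imputation from the model, nor ordinary checks of fit, because the retained values need not look like a sample from $f$.

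## APPENDIX

PROOF OF LEMMA 3.1. The argument uses local normal approximation and contiguity in the manner of Le Cam and Yang (2000). The idea is to make the conditional distribution of the complete data score, given the observed data, asymptotically normal about the face-value score.

*Construction.* Put $\rho^\varepsilon=(1-\varepsilon)\rho+\varepsilon\rho^*$, $I=I(\vartheta)$ and $K=J_{\rho^\varepsilon}(\vartheta)$. By feasibility,

$$
\tfrac\varepsilon2I\preceq K\preceq(1-\tfrac\varepsilon2)I,\qquad D_{\rho^\varepsilon}(\vartheta,\theta')\ge\tfrac\varepsilon2\,\mathrm{KL}(\vartheta,\theta'), \tag{A.1}
$$

where KL is the Kullback–Leibler divergence for one complete unit.

Draw provisional patterns $C_i$ independently from $\rho^\varepsilon(Y_i)$, and let $Z_i$ be the provisional reports. In what follows, moments are taken under $\vartheta$. The face-value score $u_i=\dot\ell_{C_i}(Y_i;\vartheta)$ has mean zero and covariance $A\succeq\frac\varepsilon2I$. By linear regression write

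$$
E\{\dot\ell(Y_i;\vartheta)\mid Z_i\}=\Gamma u_i+v_i,\qquad\operatorname{cov}(u_i,v_i)=0 .
$$

Then $\Omega=\operatorname{var}(v_i)$ equals $\operatorname{cov}\{v_i,\dot\ell(Y_i;\vartheta)\}$. The matrix $\Gamma$ and the third moments of $u_i$ and $v_i$ are bounded uniformly in $\vartheta$ and $\rho$. Let $U^+$, $V^+$ and $\Delta$ be $N^{-1/2}$ times the sums of $u_i$, $v_i$ and $\dot\ell(Y_i;\vartheta)$, respectively.

For $0<\eta<\varepsilon$ put $\beta=1-\eta$ and $H=\beta K$. By (A.1) we can fix $\eta$ so small that

$$
\Xi=H-HI^{-1}H-\beta\eta A\succeq0
$$

for all $\vartheta$ and $\rho$. Draw an independent $\xi\sim N(0,\Xi)$, and set

$$
\tau_1=(\beta\eta A)^{-1}(HI^{-1}\Delta+\xi-\beta U^+),\qquad\tau_2=-\eta^{-1}I^{-1}\Delta .
$$

Let $\mathcal F$ be generated by the sample, the provisional patterns and $\xi$. Given $\mathcal F$, draw independent Bernoulli variables $\delta_i$ with odds $(\beta/\eta)e^{a_i}$, where

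$$
a_i=N^{-1/2}(\tau_1^Tu_i+\tau_2^Tv_i).
$$

Unit $i$ keeps its report if $\delta_i=1$, and receives pattern $0$ otherwise. This rule does not involve $\theta$.

*The normal limit.* Write $\theta=\vartheta+t/\sqrt N$. To prove uniformity it suffices to consider sequences along which $t$ and all the matrices above converge. We use the same letters for their limits.

Let $P^0$ be the law under which the parameter is $\vartheta$ and the $\delta_i$ are i.i.d. Bernoulli$(\beta)$, independent of $\mathcal F$. The actual law at $\theta$ has density $G\Lambda$ relative to $P^0$, where $\Lambda$ is the complete data likelihood ratio and

$$
G=\prod_i\frac{e^{\delta_ia_i}}{\eta+\beta e^{a_i}} .
$$

Put $U=N^{-1/2}\sum\delta_iu_i$ and $V=N^{-1/2}\sum\delta_iv_i$. Write $S=(U,V)$, $S^+=(U^+,V^+)$, $\tau=(\tau_1,\tau_2)$ and $\Sigma=\operatorname{diag}(A,\Omega)$. Taylor expansion under $P^0$ gives

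$$
\begin{aligned}
\log G&=\tau^T(S-\beta S^+)-\tfrac12\beta\eta\,\tau^T\Sigma\tau+o_p(1),\\
\log\Lambda&=t^T\Delta-\tfrac12t^TIt+o_p(1),\\
\log\lambda_\theta&=t^TU-\tfrac12t^THt+o_p(1).
\end{aligned} \tag{A.2}
$$

By Lyapunov's theorem, $(S,S^+,\Delta,\xi)$ has a centred normal limit. In this limit $S-\beta S^+$ is $N(0,\beta\eta\Sigma)$ and is independent of $(S^+,\Delta,\xi)$. Let $G_\infty$, $\Lambda_\infty$ and $\lambda_\infty$ be the corresponding limits in (A.2). Both $G_\infty$ and $G_\infty\Lambda_\infty$ have mean one, as do $G$ and $G\Lambda$. Hence $G$ and $G\Lambda$ are uniformly integrable, and the actual laws are contiguous to $P^0$.

Reweighting the limit by $G_\infty$ leaves the law of $(S^+,\Delta,\xi)$ unchanged, and shifts the conditional mean of $S$ by $\beta\eta\Sigma\tau$. In the reweighted limit, therefore,

$$
U=HI^{-1}\Delta+\xi+\zeta_1,\qquad V=\beta(V^+-\Omega I^{-1}\Delta)+\zeta_2,
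$$

where $(\zeta_1,\zeta_2)\sim N(0,\beta\eta\Sigma)$ is independent of $(S^+,\Delta,\xi)$. It follows that

$$
\operatorname{var}U=\operatorname{cov}(\Delta,U)=H,\qquad\operatorname{cov}(V,\Delta)=\operatorname{cov}(V,U)=0 .
$$

Thus $\Delta$ given $S$ is $N(U,I-H)$ under the reweighted law. The conditional mean of $\Lambda_\infty$ given $S$ is then $\lambda_\infty$. In terms of the unweighted limit,

$$
E\{G_\infty(\Lambda_\infty-\lambda_\infty)\mid S\}=0. \tag{A.3}
$$

*Proof of* (i). Let $\mathcal O$ be generated by the $\delta_i$ and by those $Z_i$ for which $\delta_i=1$. It contains the observed data, and $S$ is $\mathcal O$-measurable. Consider

$$
T=(S^+-S,\ \Delta-\Gamma U-V,\ \xi).
$$

Under $P^0$ and given $\mathcal O$, the first two components form a normalized sum of independent centred terms, one for each unit. The average of their conditional covariances converges in probability to a constant, and their conditional Lyapunov ratio tends to zero in probability. So the conditional law of $T$ given $\mathcal O$ converges in probability to a fixed normal law.

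Let $\chi$ be continuous, with values in $[0,1]$, equal to one on $[0,\kappa]$ and to zero on $[2\kappa,\infty)$. Put

$$
X=G(\Lambda-\lambda_\theta)\chi(\lambda_\theta).
$$

Since $|X|\le G\Lambda+2\kappa G$, this is uniformly integrable. By (A.2), $X=F(S,T)+o_p(1)$ for a continuous function $F$.

Let $F_k$ be $F$ truncated at $\pm k$, and let $\bar F_k(s)$ be the integral of $F_k(s,\cdot)$ against the limit law of $T$. Then $E^0\{F_k(S,T)\mid\mathcal O\}-\bar F_k(S)\to0$ in mean, and $\bar F_k$ is bounded and continuous. Letting $N\to\infty$ and then $k\to\infty$, we obtain

$$
E^0\big|E^0(X\mid\mathcal O)\big|\longrightarrow E\big|\chi(\lambda_\infty)\,E\{G_\infty(\Lambda_\infty-\lambda_\infty)\mid S\}\big|=0
$$

by (A.3). The integral $\int\chi(\lambda_\theta)|q_\theta-\lambda_\theta q_\vartheta|\,d\nu$ equals $E^0|E^0(X\mid Z)|$, which is at most $E^0|E^0(X\mid\mathcal O)|$. This proves (i).

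*Proof of* (ii) *and* (iii). Put $h=\theta'-\vartheta$. There are constants $k_0,k_1>0$ such that, with $P^0$-probability tending to one,

$$
\log\lambda_{\theta'}\le\sqrt N\,|h|\,|U|-k_1N|h|^2\qquad\text{for all }\theta'\in\Theta. \tag{A.4}
$$

For $|h|\le k_0$ this follows from Taylor's theorem, the first part of (A.1) and the bound $B$ on third derivatives. For $|h|>k_0$ it follows from the second part of (A.1), since $N^{-1}\log\lambda_{\theta'}+\beta D_{\rho^\varepsilon}(\vartheta,\theta')\to0$ uniformly in $\theta'$ and $\Theta$ is bounded. Hence $\sup_{\theta'}\log\lambda_{\theta'}\le|U|^2/(4k_1)$. The fraction of units with $\delta_i=0$ tends to $\eta<\varepsilon$ under $P^0$. Contiguity now gives (ii) and (iii).

The proof of (A.4) also applies to a completely observed sample, with $\vartheta$ replaced by any true value in $\Theta$. It then gives the uniform $\sqrt n$-consistency of the pilot estimate used in Theorem 3.1. □

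PROOF OF LEMMA 3.2. Fix $0<\varepsilon<1$, and put $\rho^\varepsilon=(1-\varepsilon)\rho+\varepsilon\rho^*$ and $\psi=\dot\ell(\theta_0)/\{1+|\dot\ell(\theta_0)|\}$. The matrix $E_\theta\{\dot\ell(\theta)\psi^T\}$ is nonsingular for $\theta$ near $\theta_0$. Hence there are vectors $a(\theta)$, tending to zero as $\theta\to\theta_0$, with the following property. Adding $a(\theta)^T\psi$ to $\rho^\varepsilon_1$ and subtracting it from $\rho^\varepsilon_0$ gives a profile $\tilde\rho$ with $\langle\tilde\rho,\dot\ell_\bullet(\theta)\rangle_\theta=0$.

By (A.1) and continuity, for $\theta$ near $\theta_0$,

$$
\tfrac\varepsilon4I(\theta)\preceq J_{\tilde\rho}(\theta)\preceq I(\theta).
$$

Taylor's theorem then gives $D_{\tilde\rho}(\theta,\theta')\ge0$ for $|\theta'-\theta|\le k_0$, where $k_0>0$ does not depend on $\theta$. Also $D_{\tilde\rho}(\theta,\cdot)$ converges uniformly, as $\theta\to\theta_0$, to $D_{\rho^\varepsilon}(\theta_0,\cdot)$. By (A.1), this limit is bounded away from zero outside any neighbourhood of $\theta_0$.

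So for all $\theta$ in some neighbourhood of $\theta_0$, the profile $\tilde\rho$ is feasible and is uniformly within $2\varepsilon$ of $\rho$. Use these profiles on a shrinking sequence of neighbourhoods with $\varepsilon\to0$. Use $\rho$ at $\theta_0$, and $\rho^*$ outside the largest neighbourhood. □
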